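# The Parking Permit Problem with Periodic Permits and Permit Books

Claude

*Autonomous unpublished manuscript*

## Abstract

In Meyerson's parking permit problem with $K$ permit types, randomization lowers the competitive ratio from $K$ to $\Theta(\log K)$. We show that this gain depends on each purchase covering *consecutive* days. If a permit may be valid on an arithmetic progression of days, with no bound on the period, the randomized ratio is exactly $K$, although the fractional ratio remains $\Theta(\log K)$. The proof also shows that unit-cost online set cover, with each element in at most $f$ sets, has randomized ratio exactly $f$. If instead ordinary permits are sold in books, the randomized ratio (with no additive constant) lies between $\Omega(\sqrt K)$ and $O(\sqrt{K\log K})$.

## 1 Introduction

We ask how far the benefit of randomization in online leasing extends. In the Parking Permit Problem of Meyerson [11], a commuter learns each morning whether she must drive. She covers her driving days with permits of $K$ types, each valid for a fixed run of consecutive days. Meyerson proved that the best competitive ratio is $\Theta(K)$ for deterministic algorithms and $\Theta(\log K)$ for randomized ones. Coester and Turoczy [5] sharpened these bounds to exactly $K$ and to $\ln K+\ln\ln K+O(1)$. The randomized upper bound rests on an equivalence between fractional and randomized algorithms [11, Theorem 5.1].

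Many purchases are good for days which are not consecutive. Sometimes the dates are fixed, as with a pass for the next ten Mondays. We call this a *periodic permit*. Sometimes the buyer chooses the dates later, as with ten undated weekly permits sold together. We call this a *book*. Books combine the two kinds of lifetime which Meyerson contrasts, a number of uses and a length of time. The deterministic ratio remains $\Theta(K)$ in both settings, but the logarithmic randomized bound survives in neither.

Our main result is that randomization gains nothing for periodic permits: the best ratio is exactly $K$. This holds against an oblivious adversary, for algorithms with unlimited computation, and even if all types have the same price and the same number of valid days. The fractional ratio is still $\Theta(\log K)$, so Meyerson's equivalence fails by an exponential margin. Our construction uses very large periods, and we claim nothing for small ones.

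The lower bound is proved for online vertex cover in $K$-partite $K$-uniform hypergraphs. It therefore also determines the randomized ratio of unit-cost online set cover in terms of the *frequency* $f$, the largest number of sets containing an element. Buying every set which contains an uncovered element is $f$-competitive, and we show that this is optimal.

For books, we encode arbitrary set cover requests as schedules of driving days. Known set cover bounds then give a lower bound of $\Omega(\sqrt K)$, and we give an $O(\sqrt{K\log K})$-competitive algorithm. If all books have the same price and permits last at most $D$ days, the ratio is $(\log D)^{1/3+o(1)}$, compared with $\Theta(\log\log D)$ in the original problem. As in ski rental, these ratios allow no additive constant.

The closest earlier lower bounds concern set cover with $m$ sets and $n$ elements. Doron-Arad and Naor [6] proved a randomized bound of $\Omega(\sqrt m)$. Levin [9] proved $\tilde\Omega(\log m\log n)$ for $\log^2n\le m\le 2^n$. These imply bounds growing with $f$, but not the exact ratio. For $f=2$, Lu [10] proved the tight bound of 2 on general graphs. We recall that the bipartite case with edge arrivals is due to Tang and Zhang, building on random-walk constructions of Assadi, Jiang and Xiang (this attribution is from memory). We claim no novelty for $f=2$, and know of no earlier exact bound for any $f\ge3$.

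From [6] we borrow the device of requesting everything consistent with a randomly shrinking family of solutions. Our vertices are a form of the long code used in hardness proofs for hypergraph vertex cover, such as [2].

## 2 Problem Definitions and Reductions

In the *periodic permit problem*, type $k$ has price $C_k$, period $P_k$ and count $U_k$. A permit bought on day $t$ is valid on days $t,t+P_k,\dots,t+(U_k-1)P_k$. Meyerson's problem is the case $P_k=1$.

In the *permit book problem*, paying $C_k$ buys $U_k$ permits of type $k$. Each may be started on any day from then on, and is valid for $D_k$ consecutive days. Meyerson's problem is the case $U_k=1$. The case $D_k=1$ is ski rental with skis that last $U_k$ trips.

In both problems the schedule is fixed in advance and revealed day by day, and every driving day needs a valid permit. An algorithm is $\alpha$-competitive if $E[ALG]\le\alpha\cdot OPT$ on every schedule. The ratio of a problem is the worst case over its menus of types. We assume $K\ge2$.

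We use four known results. The main lower bound needs none of them.

- **(A)** Meyerson's problem has a randomized $O(\log K)$-competitive algorithm [11, 5].
- **(B)** Suppose constraints $\sum_{j\in S}x_j\ge1$ with $|S|\le d$ arrive online, where $d\ge2$. A deterministic algorithm maintains a nondecreasing fractional solution whose linear cost is $O(\log d)$ times the optimum [4].
- **(C)** In unit-cost online set cover, each element arrives with the list of sets containing it. Every randomized algorithm has ratio $\Omega(\sqrt m)$ on instances with $m$ sets and fewer than $2^m$ distinct elements [6, Theorem 1.2].
- **(D)** For large $n$ and $\log^2n\le m\le2^n$, every randomized algorithm has ratio $\Omega\big(\frac{\log n\log m}{\log\log n+\log\log m}\big)$ on instances with $m$ sets and $n$ elements [9, Theorem 1.1].

In the *$K$-partite game*, disjoint finite vertex sets $V_1,\dots,V_K$ are known in advance, and all vertices have the same price. Tuples from $V_1\times\dots\times V_K$ are requested one at a time. After each request, the algorithm must own at least one of its vertices. Purchases are permanent.

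**Theorem 2.1.** *Residue Model: Fix $V_1,\dots,V_K$ and a bound $R$ on the number of requests. There is a menu of $K$ periodic permits, with equal prices and equal counts, such that an $\alpha$-competitive algorithm for the menu yields an $\alpha$-competitive algorithm for the game.*

*Proof.* Choose pairwise coprime periods $P_k\ge|V_k|$, and identify $V_k$ with a set of residues modulo $P_k$. Let $Q=\prod_kP_k$, and let every count be $RQ$. If request number $s$ is $(v_1,\dots,v_K)$, we drive on the day $t\in[(s-1)Q,sQ)$ with $t\equiv v_k\pmod{P_k}$ for all $k$. This day exists by the Chinese remainder theorem.

A permit of type $k$ is valid within a single residue class. When the permit algorithm buys it, we buy the corresponding vertex, if there is one. This covers all requests at no greater cost. Conversely, one permit can cover its residue class throughout $[0,RQ)$, so the optimum for the schedule is at most the optimum for the game. □

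For books it helps to change the way we pay. In the *tariff model*, we pay a fee $C_k$ once to *open* type $k$, and then $\sigma_k=C_k/U_k$ for each permit.

**Theorem 2.2.** *Tariff Model: Suppose that, given any $B>0$, we can serve every schedule of tariff optimum at most $B$ at expected tariff cost $\alpha B$. Then there is an $8\alpha$-competitive algorithm for books.*

*Proof.* Using $j\ge1$ permits of type $k$ really costs $C_k\lceil j/U_k\rceil$. This lies between half the tariff cost and the tariff cost.

Let $B$ be the least power of two that is at least the tariff optimum of the days seen so far, including today. Restart the given algorithm whenever $B$ changes. The days of each phase have optimum at most $B$, and the values of $B$ sum to at most four times the final tariff optimum. □

## 3 Deterministic and Fractional Approaches

We first check that the earlier deterministic and fractional methods carry over. The next algorithm adapts the primal-dual algorithm of [5].

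**Theorem 3.1.** *There is a deterministic $K$-competitive algorithm for periodic permits, and a deterministic $O(K)$-competitive algorithm for books.*

*Proof.* Give each day a value $y_t$, initially zero. On an uncovered driving day $t$, raise $y_t$ until $\sum_{j=0}^{U_k-1}y_{t-jP_k}=C_k$ for some $k$, and buy that type. The values on the days of any possible permit never sum to more than its price, so $\sum_t y_t\le OPT$.

Two purchases of type $k$ either lie in different residue classes or are at least $U_kP_k$ days apart. The sums which triggered them therefore involve disjoint days. Thus each type costs us at most $\sum_ty_t$.

For books, open every type with $C_k\le B$ and run this algorithm on ordinary permits with prices $\sigma_k$. The cost is at most $2KB$, and Theorem 2.2 applies. □

**Theorem 3.2.** *There is a fractional $O(\log K)$-competitive algorithm for periodic permits.*

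*Proof.* Cut each residue class modulo $P_k$ into blocks of $U_k$ successive members, each priced at $C_k$. A permit meets at most two blocks, so using blocks at most doubles the optimum. Each day lies in $K$ blocks, so (B) applies. We pay for an increase in a current block by buying the same fraction of a permit starting today. □

These bounds are tight in order of growth, since both problems contain Meyerson's.

## 4 A Lower Bound for Periodic Permits

We work in the $K$-partite game. Each vertex will carry a height, which performs a fair random walk from 1 until it reaches 0 or $q$. The optimum needs little more than the fraction $1/q$ of vertices which reach $q$.

The requests will make the algorithm act as though it had thresholds $\theta_1,\dots,\theta_K$, of sum at most about $q$, and bought a vertex of $V_k$ on its reaching height $\theta_k$. With fixed thresholds it would buy a fraction $1/\theta_k$ of $V_k$. These fractions sum to at least about $K^2/q$, against $K/q$ for the optimum.

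Two things must be ruled out. The algorithm might choose cleverly among vertices of the same height (Section 4.2), or it might move its thresholds over time (Section 4.3).

### 4.1 The Request Sequence

Fix an integer $q\ge K^2$ and let $T=q^4$. An integer $N$ will be chosen last, and very large. For a *height* $h\in\{0,\dots,q\}$ and a *digit* $d\in\{1,\dots,q\}$, define

$$h\circ d=\begin{cases}h+1&\text{if }0<h<q\text{ and }d=1,\\ h-1&\text{if }0<h<q\text{ and }d=2,\\ h&\text{otherwise.}\end{cases}$$

Take the complete $N$-ary tree of depth $T$. A *labelling* $z$ assigns a digit to every non-root node. Let $Z$ be the set of all labellings, and put

$$V_k=\{(k,b,z):1\le b\le T,\ z\in Z\}.$$

We call $b$ the *birth time* of the vertex $(k,b,z)$. This vertex has height 1 at every node of depth $b$. If it has height $h$ at a node, then it has height $h\circ z(c)$ at each child $c$. It has no height at depths less than $b$.

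We give every vertex the price $1/(q|Z|)$, and call the total price of a set its *weight*. The vertices with a given $k$ and $b$ thus have weight $1/q$.

For a leaf $\ell$, let $S_\ell$ be the set of vertices with positive height at $\ell$. The adversary chooses a uniformly random root-to-leaf path $a_0,a_1,\dots,a_T$. In round $t=1,\dots,T$ it requests, in a fixed order, **every tuple which meets $S_\ell$ for all leaves $\ell$ in the subtree of $a_t$**.

**Lemma 4.1.** *On every path, $OPT\le K(q^2+q)$.*

*Proof.* The set $S_{a_T}$ covers all requests. For a uniformly random $z$, the height of $(k,b,z)$ along the path is a martingale starting at 1. It therefore ends at $q$ with probability at most $1/q$.

Until it is absorbed, this walk moves with probability $2/q$ per step, and it needs $q-1$ moves in expectation. Its expected lifetime is $q(q-1)/2$. Hence the probabilities of ending strictly between 0 and $q$, summed over $b$, total at most $q^2/2$. Each part contributes weight at most $\frac1q\big(\frac Tq+\frac{q^2}2\big)\le q^2+q$. □

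A *pattern* at a node $c$ is an assignment of digits to the proper descendants of $c$. The height and pattern of a vertex at $c$ determine its heights below $c$. The next lemma supplies many requests.

**Lemma 4.2.** *Let $c$ be a node, and let $x_1,\dots,x_K$ be heights with sum $q$. There are permutations $\Psi_1,\dots,\Psi_K$ of the patterns at $c$ with the following property for every pattern $p$. If each $v_k$ has height $x_k$ and pattern $\Psi_k(p)$ at $c$, then the heights of $v_1,\dots,v_K$ sum to $q$ throughout the subtree of $c$.*

*Proof.* For each vector $y$ of heights with sum $q$, we first find permutations $\pi^y_1,\dots,\pi^y_K$ of the digits such that

$$\sum_k y_k\circ\pi^y_k(d)=q\qquad\text{for every digit }d.$$

If some $y_k=q$, no height can move and any permutations work. Otherwise $J=\{k:y_k>0\}$ has at least two members. Let $s$ be a cyclic permutation of $J$. For $k\in J$, choose $\pi^y_k$ with $\pi^y_k(k)=1$ and $\pi^y_k(s(k))=2$. Choose the others arbitrarily. A digit $d\in J$ then raises coordinate $d$ and lowers coordinate $s^{-1}(d)$, and any other digit moves nothing.

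Now define the patterns $\Psi_k(p)$ together, from the top down. If the heights at the parent of a node $e$ form the vector $y$, give $e$ the digit $\pi^y_k(p(e))$ in $\Psi_k(p)$. This preserves the sum. The vector $y$ depends only on the digits of $p$ above $e$. We can therefore recover $p$ from any one $\Psi_k(p)$, again from the top down, so each $\Psi_k$ is a permutation. □

### 4.2 A Single Round

Fix a deterministic algorithm. Its purchases through round $t$ are determined by $a_t$. Let $A_t$ be the weight it buys in round $t$, with $A_0=0$. Call a vertex *free* if the algorithm does not own it.

For $0<x<q$, let $u_k^t(x)$ be the weight of the vertices of $V_k$ which are free after round $t$ and have height $x$ at $a_t$. In particular $u_k^0(x)=0$. As a convention, we set $u_k^t(0)=1$ and $u_k^t(q)=0$. For such a function $u$, define

$$(Hu)(x)=u(x)+\frac{u(x-1)-2u(x)+u(x+1)}q\qquad(0<x<q).$$

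This describes one step of the walk. The value $u(0)=1$ accounts for the newborn vertices. Let $\eta=N^{-1/4}$.

**Lemma 4.3.** *With probability at least $1-KqT^2\eta$ over the path, the following hold in every round $t$.*

1. *For all $k$ and $0<x<q$, we have $u_k^t(x)\le(Hu_k^{t-1})(x)+\eta$.*
2. *For all $k$, the vertices of $V_k$ which are free after round $t-1$ and fall from height 1 at $a_{t-1}$ to height 0 at $a_t$ have weight at most $u_k^{t-1}(1)/q+\eta$.*
3. *For all positive heights $x_1,\dots,x_K$ with sum $q$, we have $\min_k u_k^t(x_k)\le A_t+2\eta$.*

*Proof.* We first show that earlier purchases are nearly independent of the digits in the next subtree. Fix $a_{t-1}$. In this proof, "free" means free after round $t-1$. Define $Kq$ functions on $Z$, with values in $[0,T]$:

$$g_{k,h}(z)=\tfrac1q\,\#\{b<t:(k,b,z)\text{ is free and has height }h\text{ at }a_{t-1}\}\qquad(0<h<q),$$

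$$g_{k,*}(z)=\tfrac1q\,\mathbf 1[(k,t,z)\text{ is free}].$$

For uniformly random $z$ we have $E[g_{k,h}]=u_k^{t-1}(h)$ and $E[g_{k,*}]\le1/q$.

For a child $c$ of $a_{t-1}$, let $Y_c$ be the restriction of $z$ to $c$ and its descendants. The $N$ variables $Y_c$ are independent. For each of our functions $g$, the functions $E[g\mid Y_c]-E[g]$ are thus projections of $g$ onto mutually orthogonal subspaces. Their squared $L^2$ norms sum to at most $T^2$. By Cauchy–Schwarz, the quantity

$$e(c)=\sum_g E\,\big|E[g\mid Y_c]-E[g]\big|$$

has average at most $KqT/\sqrt N$ over the children $c$. Markov's inequality and a union bound over rounds show that, with the stated probability, $e(a_t)\le\eta$ for every $t$. We derive the three claims from this.

Write $Y_{a_t}=(d,p)$, where $d$ is the digit at $a_t$ and $p$ belongs to the set $\mathcal P$ of patterns at $a_t$. Write $\hat g=E[g\mid Y_{a_t}]$. For $0<x<q$, let the *fiber* $(k,x,p)$ be the set of vertices of $V_k$ with height $x$ and pattern $p$ at $a_t$. Its free weight is $F_{k,x}(p)/|\mathcal P|$, where

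$$F_{k,x}(p)=E_d\Big[\sum_{h=1}^{q-1}\mathbf 1[h\circ d=x]\,\hat g_{k,h}(d,p)+\mathbf 1[x=1]\,\hat g_{k,*}(d,p)\Big].$$

Replacing each $\hat g$ by its mean turns this expression into a constant $w_k(x)\le(Hu_k^{t-1})(x)$. Since $e(a_t)\le\eta$, every choice of $x_1,\dots,x_K$ in $\{1,\dots,q-1\}$ satisfies

$$\sum_kE_p\big|F_{k,x_k}(p)-w_k(x_k)\big|\le\eta.\tag{1}$$

Purchases only reduce free weight, so

$$u_k^t(x)\le E_p[F_{k,x}(p)]\le w_k(x)+\eta.\tag{2}$$

This proves the first claim. The weight in the second claim is $E\big[\mathbf 1[d=2]\,\hat g_{k,1}\big]$, which is at most $u_k^{t-1}(1)/q+\eta$.

For the third claim, apply Lemma 4.2 at $a_t$. For a fixed $p$, consider the $K$ fibers $(k,x_k,\Psi_k(p))$. Any tuple with one vertex from each has heights summing to $q$ at every leaf of the subtree, so it is requested in round $t$. By the end of the round, the algorithm must therefore own one of these fibers entirely.

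The $\Psi_k$ are permutations, so different patterns $p$ give disjoint fibers. Using (1) and then (2),

$$A_t\ge E_p\big[\min_kF_{k,x_k}(\Psi_k(p))\big]\ge\min_kw_k(x_k)-\eta\ge\min_ku_k^t(x_k)-2\eta.\qquad\square$$

### 4.3 Randomized Lower Bound

Call a path *typical* if the conclusions of Lemma 4.3 hold. We measure how steeply the free weight falls with height by

$$G(u)=\sum_{x=0}^{q-1}\big(u(x+1)-u(x)\big)^2.$$

Let $\gamma=K^2/(q+K)$, and note that $\gamma\le1$.

**Lemma 4.4.** *On a typical path, $\sum_kG(u_k^t)\ge\gamma(1-2A_t-4\eta)$ for $0\le t\le T$.*

*Proof.* For $t=0$ each $G(u_k^0)$ equals 1. For $t\ge1$, let $\delta=A_t+2\eta$. We may assume $\delta<1/2$. Let $\theta_k$ be the least $x\ge1$ with $u_k^t(x)\le\delta$, which exists since $u_k^t(q)=0$. The function $u_k^t$ falls by at least $1-\delta$ in its first $\theta_k$ steps. By Cauchy–Schwarz,

$$G(u_k^t)\ge(1-\delta)^2/\theta_k\ge(1-2\delta)/\theta_k.$$

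It remains to show that $\sum_k1/\theta_k\ge\gamma$. This is clear if some $\theta_k=1$, so assume all $\theta_k\ge2$. If $\sum_k(\theta_k-1)\ge q$, we can choose heights $1\le x_k<\theta_k$ with sum $q$. All of them have $u_k^t(x_k)>\delta$, contradicting the third claim of Lemma 4.3. Thus $\sum_k\theta_k<q+K$, and $\sum_k1/\theta_k\ge K^2/\sum_k\theta_k\ge\gamma$. □

Below, $o(1)$ denotes a term which tends to zero as $N\to\infty$ with $K$ and $q$ fixed, uniformly over algorithms and typical paths.

**Theorem 4.5.** *On a typical path, $ALG\ge\dfrac{q-2}{q+2}\cdot\dfrac{K^2q^3}{q+K}-o(1)$.*

*Proof.* If the algorithm buys an entire part, it pays $T/q=q^3$ and we are done. Otherwise every part retains a free vertex. The last round requests all tuples meeting $S_{a_T}$, so the algorithm must own all of $S_{a_T}$. Hence every vertex which is never bought falls from height 1 to height 0 in some round. Each part has weight $T/q$, so the second claim of Lemma 4.3 gives

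$$ALG\ge\frac1q\sum_k\sum_{t=0}^{T-1}\big(1-u_k^t(1)\big)-o(1).\tag{3}$$

We bound this sum with the potential $\Phi(u)=\sum_{x=1}^{q-1}u(x)^2$. Write $\Delta u(x)=u(x-1)-2u(x)+u(x+1)$. Since $u(0)=1$ and $u(q)=0$, summation by parts gives

$$\sum_{x=1}^{q-1}u(x)\Delta u(x)=1-u(1)-G(u).$$

Also $\sum_{x=1}^{q-1}(\Delta u(x))^2\le4G(u)$. Expanding the square of $Hu=u+\Delta u/q$, we obtain

$$\Phi(Hu)\le\Phi(u)+\frac2q\Big[1-u(1)-\Big(1-\frac2q\Big)G(u)\Big].$$

All values of $u_k^t$ and $Hu_k^t$ lie in $[0,T]$. The first claim of Lemma 4.3 therefore gives $\Phi(u_k^{t+1})\le\Phi(Hu_k^t)+o(1)$. The potential starts at zero and is never negative. Summing over rounds,

$$\sum_{t=0}^{T-1}\big(1-u_k^t(1)\big)\ge\Big(1-\frac2q\Big)\sum_{t=0}^{T-1}G(u_k^t)-o(1).$$

We substitute this into (3), and apply Lemma 4.4 and $\sum_tA_t\le ALG$:

$$ALG\ge\frac\gamma q\Big(1-\frac2q\Big)(T-2\,ALG)-o(1).$$

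Since $\gamma\le1$ and $T=q^4$, it follows that $(1+\frac2q)ALG\ge(1-\frac2q)\gamma q^3-o(1)$. □

**Theorem 4.6.** *For every $K\ge2$, the optimal randomized competitive ratio is exactly $K$ for each of the following:*

- *the $K$-partite game;*
- *unit-cost online set cover with frequency at most $K$, even if the set system is known in advance;*
- *the periodic permit problem with $K$ types and unrestricted periods, even with equal prices and equal counts.*

*For periodic permits this remains true if an additive constant depending on the menu is allowed.*

*Proof.* A path is typical with probability $1-o(1)$. By Theorem 4.5 and Lemma 4.1, the expected cost of any deterministic algorithm is at least

$$K\cdot\frac{q-2}{q+2}\cdot\frac q{q+K}\cdot\frac q{q+1}-o(1)$$

times our upper bound on $OPT$. Given $\epsilon>0$, we choose $q$ and then $N$ so that this factor exceeds $K-\epsilon$. Averaging over its coins, the same holds for a randomized algorithm. Some fixed request sequence therefore forces ratio at least $K-\epsilon$.

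Viewing vertices as sets and tuples as elements gives the lower bound for set cover. Theorem 2.1 gives it for periodic permits. To absorb an additive constant, repeat independent copies of the random schedule, so far apart that no permit meets two of them. The lower bound applies to each copy, and the total cost grows without limit.

The upper bound for periodic permits is Theorem 3.1. In the other two problems we buy every vertex, or set, which covers a newly uncovered request. No vertex or set covers two of the requests that trigger purchases, so the ratio is at most $K$. □

## 5 A Randomized Approach for Books

With books the buyer chooses the dates, and randomization regains part of its value.

### 5.1 The Online Algorithm

We open the cheap types outright and guess the others, in the manner of Korman's set cover algorithm [8]. We combine the guesses by exponential weights with few switches [3, 7].

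**Lemma 5.1.** *Let $r\ge1$ be an integer. Suppose the tariff optimum is at most $B$, and all types with $C_k\le B/r$ are open. Then we can serve the schedule at expected further cost $O(Br\log K)$.*

*Proof.* A *candidate* is a nonempty menu consisting of the types with $C_k\le B/r$, together with other types of total fee at most $B$. There are at most $(K+1)^r$ candidates, and one contains all types used by the optimum.

For each candidate $S$, simulate algorithm (A) on $S$ with prices $\sigma_k$. We may assume that a simulation buys only on uncovered driving days, and then buys one permit starting that day, since postponing a purchase until it is needed never hurts. It thus spends at most $B$ per day. Condition on the coins of all simulations.

Let $L_S$ be the cost of simulation $S$ up to and including today. Give $S$ the weight $2^{-L_S/B}$. We follow one candidate, initially chosen uniformly, and open its types. If it spends $\ell$ today, we keep it with probability $2^{-\ell/B}$. Otherwise we redraw in proportion to the new weights.

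By induction, the candidate we follow is distributed in proportion to the weights. If the total weight falls from $W$ to $W'$, we redraw with probability $\rho=1-W'/W\le\ln(W/W')$. Over all days,

$$\sum\rho\le r\ln(K+1)+\min_SL_S/B.$$

On a redraw we open the new candidate's types and copy its current permit, for at most $2B$. Otherwise we copy today's purchase, if any. Since $\ell\le2B(1-2^{-\ell/B})$ for $0\le\ell\le B$, this costs at most $2B\rho$ in expectation. The total expected cost is at most $B+4B\sum\rho$. Finally, (A) gives $E[\min_SL_S]=O(B\log K)$. □

**Theorem 5.2.** *There is a randomized $O(\sqrt{K\log K})$-competitive algorithm for books.*

*Proof.* Opening the types with $C_k\le B/r$ costs at most $KB/r$. Take $r=\lceil\sqrt{K/\ln K}\rceil$ in Lemma 5.1 and apply Theorem 2.2. □

We make no claim about running time.

### 5.2 Randomized Lower Bound

A schedule is only a set of days, yet it can single out any subset of the types. The reason is that a Cantor-like set can be sparse or dense at each of many scales independently.

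**Theorem 5.3.** *For all $m,n\ge2$ there is a menu of $m$ books of price one, with durations at most $(2m^2n^2)^m$, such that an $\alpha$-competitive algorithm for the menu yields an $\alpha$-competitive algorithm for unit-cost online set cover with $m$ sets and at most $n$ elements.*

*Proof.* Let $M=mn$. For $1\le k\le m$, put

$$D_k=(2M^2)^{k-1},\qquad U_k=nM^{m-k}.$$

Suppose a new element arrives, and let $S\subseteq\{1,\dots,m\}$ index the sets containing it. Put $N_k=M^{m-k}$ for $k\in S$, put $N_k=M^{m-k+1}$ for the other $k\le m$, and let $N_{m+1}=1$. Each ratio $b_k=N_k/N_{k+1}$ is $1$, $M$ or $M^2$. In the next block of $(2M^2)^m$ days, we drive at the offsets

$$X_S=\Big\{\sum_{k=1}^m2i_kD_k\ :\ 0\le i_k<b_k\Big\}.$$

These sums are expansions in base $2M^2$ with even digits. Fixing $i_k,\dots,i_m$ divides $X_S$ into $N_k$ clusters of equal size. Each lies in an interval $[s,s+D_k)$, and the starting points $s$ are distinct multiples of $2D_k$. So one permit of type $k$ can cover a whole cluster, and none can meet two.

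If $k\in S$, then $N_k=U_k/n$ permits of type $k$ cover $X_S$. One book for each set of an optimal cover therefore serves all the elements.

If $k\notin S$, an entire book of type $k$ covers at most a fraction $U_k/N_k=1/m$ of $X_S$. By the end of the block, the algorithm has thus bought either a book of some type in $S$, or at least $m$ books in total.

Our set cover algorithm takes set $k$ when the first book of type $k$ is bought. If this leaves the element uncovered, it takes all $m$ sets. In either case it has paid no more than the book algorithm. □

Combining this with (C) gives the lower bound.

**Theorem 5.4.** *The randomized competitive ratio for books is $\Omega(\sqrt K)$, even when all books have the same price.*

## 6 Bounds in Terms of Durations

We now allow any number of book types, with permits lasting at most $D$ days. For equal prices we determine the exponent of $\log D$.

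**Theorem 6.1.** *For books of equal price, the randomized competitive ratio is $\Omega((\log D)^{1/3})$.*

*Proof.* Take $n=2^r$ and $m=r^2$. By (D), the set cover ratio is $\Omega(r)$. The durations in Theorem 5.3 are at most $2^{O(r^3)}$. □

The nearly matching algorithm rounds a fractional solution with random thresholds, as in online facility location [1]. It repairs failures using a sparse selection of types.

**Theorem 6.2.** *For books of equal price, there is a randomized algorithm with competitive ratio $O((\log D)^{1/3}(\log\log D)^{2/3})$.*

*Proof.* We work in the tariff model, with fees of one and optimum at most $B$. Round durations down to powers of two and use only aligned dyadic intervals. This at most triples the optimum. Keep only the cheapest type of each length, leaving at most $L=\lfloor\log_2D\rfloor+1$ types. We may assume $L\ge2$. Let $r=\lceil(L/\ln L)^{1/3}\rceil$.

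If $B<r$, no fee is at most $B/r$, and Lemma 5.1 gives cost $O(Br\log L)$. So assume $B\ge r$.

Group the possible lengths into runs of $r$ consecutive powers of two. In each nonempty group, open the type with the least $\sigma_k$ as a *reserve*. This costs $O(L/r)=O(BL/r^2)$. Any permit can be replaced by reserve permits of at most $2^r$ times its cost.

Introduce a variable $x_k$ of cost one for each type, and a variable $z_I$ of cost $\sigma_k$ for each interval $I$ of type $k$. Put $y_I=\min(x_k,z_I)$. On a driving day $t$ we require $\sum_{I\ni t}y_I\ge1$. This is a family of covering constraints with at most $L$ variables each, one constraint for each way of choosing a term from every minimum. By (B), we maintain a nondecreasing solution of final cost $F=O(B\log L)$.

Draw independent exponential thresholds $\tau_k$ of rate $2r$. On each driving day, buy every current interval $I$ of type $k$ with $y_I\ge\tau_k$ that we do not yet hold, opening its type if necessary. The expected cost is at most $2rF$. Driving days which remain uncovered are passed to algorithm (A), run with independent coins on the reserve types.

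It remains to bound the optimum for the passed days. Say that $I$ *ripens* on the first driving day in $I$ on which $\sum_{J\supseteq I}y_J\ge1/2$. Say that it *fails* if it ripens and no $J\supseteq I$ has reached its threshold by that day. These intervals $J$ have distinct types, so $I$ fails with probability at most $e^{-r}$.

Suppose day $t$ is passed. The intervals $I\ni t$ with $\sum_{J\supseteq I}y_J<1/2$ carry total $y$-value less than $1/2$. All other intervals containing $t$ have failed. Assigning each failed interval twice its final $z_I$ thus covers the passed days fractionally, at expected cost at most $2e^{-r}F$.

Interval covering has an integral optimum. The reserve types can therefore cover the passed days at expected cost at most $2^r\cdot2e^{-r}F\le2F$, and algorithm (A) pays $O(F\log L)$ in expectation. Altogether we pay

$$O\big(B\,(L/r^2+r\log L+\log^2L)\big)=O\big(B\,L^{1/3}(\log L)^{2/3}\big),$$

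and Theorem 2.2 completes the proof. □

We leave open the exponent of $\log D$ for books with unequal prices, and the factor $\sqrt{\log K}$ between Theorems 5.2 and 5.4.

## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2006.

[2] N. Bansal and S. Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. *ICALP*, 2010.

[3] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.

[4] N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science*, 2009.

[5] C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. *ESA*, 2026. arXiv:2607.08262.

[6] I. Doron-Arad and J. Naor. A tight $\tilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.

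[7] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

[8] S. Korman. *On the Use of Randomization in the Online Set Cover Problem*. Master's thesis, Weizmann Institute of Science, 2004.

[9] R. Levin. An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610, 2026.

[10] T. Lu. Tight lower bounds for online vertex cover under vertex arrivals. arXiv:2608.09210, 2026.

[11] A. Meyerson. The parking permit problem. *FOCS*, 2005. Theorem numbers refer to the manuscript of November 2004.
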